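# A SHORT PROOF OF A CONVERGENCE THEOREM FOR EMBEDDED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Djafari Rouhani and Khan regularize a variational inequality with a bounded pseudo-monotone operator after embedding it into a reflexive Banach space. Suppose that the data errors and the regularization parameter tend to zero, the embedded constraint sets converge in the sense of Mosco, and the regularized solutions are bounded. Their main theorem asserts that every weak cluster point then solves the embedded inequality and, under a weak density condition, yields a solution of the original one. We derive this theorem from one estimate and Baire's theorem. The regularizing operator need only be monotone and everywhere defined.

*Key words and phrases.* Variational inequality, pseudo-monotone operator, regularization, Mosco convergence.

## 1. INTRODUCTION

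Let $Y$ be a real Banach space with dual $Y^*$. We write $\langle\cdot,\cdot\rangle$ for every duality pairing, $\|\cdot\|$ for every norm, and $\to$, $\rightharpoonup$ for norm and weak convergence. A nonempty closed convex set $\Omega\subseteq Y$, an operator $F:D(F)\subseteq Y\to Y^*$ and a functional $f\in Y^*$ determine the variational inequality

$$
\text{find } u\in\Omega \text{ such that }\quad \langle Fu-f,\,v-u\rangle\ge 0,\qquad \forall v\in\Omega. \tag{1}
$$

Suppose that the data are known only through approximations $(F_n,f_n,\Omega_n)$. Djafari Rouhani and Khan [5] pull the perturbed problem back along a bounded linear map $\zeta:X\to Y$, where $X$ is reflexive, and add a regularizing term $\epsilon_nR$. Their main theorem [5, Theorem 3.2] identifies the weak cluster points of a bounded sequence of regularized solutions $y_n$. The scheme builds on work of Browder and Ton [4] and Khan [8], and it includes an error term due to Liskovets [9]. Related results on regularization with pseudo-monotone operators appear in [1], [6], [10].

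Our purpose is to simplify the proof of this theorem. The argument in [5] first transfers pseudo-monotonicity from $F$ to $\zeta^*F\zeta$. It then carries out two chains of estimates, one to verify the premise of pseudo-monotonicity and one to identify the limit. This pattern rests on the ideas of Brézis [3] and Mosco [12]. A concise recent instance, for a bounded strongly monotone operator and without regularization, is the proof of [11, Proposition 7]. The general scheme of [13, Section 3] instead takes the required limit inequality as a hypothesis.

The regularizing term raises a further difficulty. The estimates in [5] treat $\|Ry_n\|$ as bounded, which the hypotheses do not ensure (Example 3.1). The natural repair is to move $R$ onto the test points by monotonicity and invoke the local boundedness theorem for monotone operators [14]. The two-step argument with this repair is the simplest complete proof that we know how to assemble from these sources.

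The proof below uses a single estimate. It applies pseudo-monotonicity directly in $Y$, and it needs neither a bound on $\|Ry_n\|$ nor the local boundedness theorem. The regularizing term is controlled by the convex function

$$
\varphi(x)=\sup_n\,\langle Ry_n,\,x-y_n\rangle ,
$$

which is finite because $R$ is monotone. Functions of this form are due to Fitzpatrick [7] and to Borwein and Fitzpatrick [2], who used them to prove local boundedness. Our observation is that $\epsilon_n\varphi$ already majorizes the term occurring in the regularized inequality, so no operator bound has to be extracted from it.

Section 2 contains the definitions and one elementary lemma. In Section 3 we prove the theorem, deduce its strong convergence supplement [5, Theorem 3.3], and give two examples. Section 4 comments on the hypotheses.

## 2. PRELIMINARIES

In this section $Z$ is a real Banach space. An operator is *bounded* if it maps bounded sets to bounded sets.

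**Definition 2.1.** An operator $T:D(T)\subseteq Z\to Z^*$ is *pseudo-monotone* if, whenever $x_n,x\in D(T)$, $x_n\rightharpoonup x$ and $\limsup_n\langle Tx_n,x_n-x\rangle\le0$, one has

$$
\langle Tx,x-z\rangle\le\liminf_{n\to\infty}\,\langle Tx_n,x_n-z\rangle,\qquad\forall z\in D(T).
$$

**Definition 2.2.** An operator $T:Z\to Z^*$ is *monotone* if $\langle Tx-Tz,x-z\rangle\ge0$ for all $x,z$. It is *strongly monotone* if the lower bound can be replaced by $m\|x-z\|^2$ for some $m>0$. It satisfies *condition S* if $x_n\to x$ whenever $x_n\rightharpoonup x$ and $\limsup_n\langle Tx_n,x_n-x\rangle=0$.

**Definition 2.3.** Sets $K_n\subseteq Z$ *converge to $K$ in the sense of Mosco* if:

[M1] whenever $x_j\in K_{n_j}$, $n_j\to\infty$ and $x_j\rightharpoonup x$, one has $x\in K$;

[M2] every $z\in K$ is the norm limit of a sequence $z_n\in K_n$.

The next fact is classical. We include its proof to keep the paper self-contained.

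**Lemma 2.1.** *A lower semicontinuous convex function $\varphi:Z\to\mathbb R$ is bounded above near each point $z\in Z$.*

*Proof.* The sets $C_k=\{h:\varphi(z+h)\le k,\ \varphi(z-h)\le k\}$, $k\in\mathbb N$, are closed and cover $Z$. By Baire's theorem, some $C_k$ contains a ball $B(h,r)$. It then contains $B(-h,r)$ by symmetry and $B(0,r)$ by convexity. Thus $\varphi\le k$ on $B(z,r)$. $\square$

## 3. REGULARIZATION

Fix a real reflexive Banach space $X$ and a bounded linear map $\zeta:X\to Y$ with adjoint $\zeta^*$. Let $\Omega_n\subseteq Y$ be closed and convex, and suppose that the sets

$$
\Pi=\Omega\cap\zeta(X),\qquad \Pi_n=\Omega_n\cap\zeta(X)
$$

are nonempty. Put $K=\zeta^{-1}(\Pi)$ and $K_n=\zeta^{-1}(\Pi_n)$, so that $\zeta(K)=\Pi$. We make the following assumptions.

**(A1)** $F$ is bounded and pseudo-monotone, and $\zeta(X)\subseteq D(F)$.

**(A2)** $R:X\to X^*$ is monotone.

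**(A3)** The positive numbers $\alpha_n,\beta_n,\epsilon_n$ tend to zero, $\kappa:\mathbb R_+\to\mathbb R_+$ is nondecreasing, and $F_n:\Pi_n\to Y^*$, $f_n\in Y^*$ satisfy

$$
\|Fv-F_nv\|\le\alpha_n\kappa(\|v\|)\quad(v\in\Pi_n),\qquad \|f-f_n\|\le\beta_n .
$$

**(A4)** $K_n$ converges to $K$ in the sense of Mosco.

The regularized problem asks for $y_n\in K_n$ such that

$$
\langle\zeta^*F_n\zeta y_n+\epsilon_nRy_n-\zeta^*f_n,\,x-y_n\rangle\ge-\epsilon_n\kappa(\|\zeta y_n\|)\,\|\zeta x-\zeta y_n\|,\qquad\forall x\in K_n. \tag{2}
$$

Let $\omega_w(y_n)$ denote the set of weak limits of subsequences of $(y_n)$.

Each of (A1)–(A4) is assumed in [5, Theorem 3.2], so the following statement contains that theorem. As there, the solutions $y_n$ are given. The solvability of (2) is a separate question, treated in [5, Theorem 3.1], and plays no part here.

**Theorem 3.1.** *Assume (A1)–(A4). Let $(y_n)$ be a bounded sequence in $X$ such that $y_n$ solves (2) for each $n$. Then $\omega_w(y_n)$ is nonempty, and every $y\in\omega_w(y_n)$ solves the embedded inequality*

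$$
y\in K,\qquad\langle\zeta^*F\zeta y-\zeta^*f,\,z-y\rangle\ge0,\qquad\forall z\in K. \tag{3}
$$

*If moreover $\Pi$ is weakly dense in $\Omega$, then $\zeta y$ solves (1).*

*Proof.* By reflexivity, $\omega_w(y_n)\neq\emptyset$. Take $y\in\omega_w(y_n)$ and pass to a subsequence with $y_n\rightharpoonup y$. Then $y\in K$ by [M1], and $u_n:=\zeta y_n\rightharpoonup u:=\zeta y\in\Pi$. Since $(u_n)$ is bounded, so is $(Fu_n)$, and

$$
\delta_n:=\beta_n+(\alpha_n+\epsilon_n)\kappa(\|u_n\|)\to0 .
$$

For every $x\in X$, monotonicity gives

$$
\varphi(x):=\sup_n\,\langle Ry_n,x-y_n\rangle\le\sup_n\,\langle Rx,x-y_n\rangle<\infty .
$$

As a supremum of continuous affine functions, $\varphi$ is convex and lower semicontinuous.

Let $v=\zeta z$ with $z\in K$, and choose $z_n\in K_n$ with $z_n\to z$. Taking $x=z_n$ in (2) and using the two error bounds in (A3), we obtain

$$
\begin{aligned}
\langle Fu_n-f,\,u_n-v\rangle
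&=\langle Fu_n-f,\,u_n-\zeta z_n\rangle+\langle Fu_n-f,\,\zeta z_n-v\rangle\\
&\le\epsilon_n\varphi(z_n)+\delta_n\|u_n-\zeta z_n\|+\|Fu_n-f\|\,\|\zeta z_n-v\| .
\end{aligned}\tag{4}
$$

By Lemma 2.1, the numbers $\varphi(z_n)$ are bounded above. The last two terms tend to zero. Hence

$$
\limsup_{n\to\infty}\,\langle Fu_n,u_n-v\rangle\le\langle f,u-v\rangle,\qquad\forall v\in\Pi. \tag{5}
$$

For $v=u$, this is the premise of Definition 2.1. Therefore

$$
\langle Fu,u-v\rangle\le\liminf_{n\to\infty}\,\langle Fu_n,u_n-v\rangle\le\langle f,u-v\rangle,\qquad\forall v\in\Pi, \tag{6}
$$

which proves (3). Finally, the set $\{v\in Y:\langle Fu-f,v-u\rangle\ge0\}$ is weakly closed and contains $\Pi$. It thus contains $\Omega$ when $\Pi$ is weakly dense in $\Omega$. $\square$

The strong convergence statement [5, Theorem 3.3] follows at once.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that one of the following holds:*

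*(a) $\zeta^*F\zeta$ satisfies condition S;*

*(b) $R$ is strongly monotone, and $\langle Rx_n,x_n-x\rangle\to0$ whenever $x_n\rightharpoonup x$ in $X$.*

*Then every $y\in\omega_w(y_n)$ is the norm limit of a subsequence of $(y_n)$.*

*Proof.* Keep the subsequence $y_n\rightharpoonup y$ used above. With $v=u$, (5) and (6) give $\langle\zeta^*F\zeta y_n,y_n-y\rangle\to0$, which settles case (a). In case (b),

$$
m\|y_n-y\|^2\le\langle Ry_n,y_n-y\rangle-\langle Ry,y_n-y\rangle\to0. \qquad\square
$$

The two examples below are not needed for the proofs. They explain our treatment of the regularizing term. In both, $(e_n)$ is the standard basis of $\ell^2$.

**Example 3.1.** *The sequence $(Ry_n)$ can be unbounded under the hypotheses of [5].* Let $X=Y=\Omega=\Omega_n=\ell^2$ and let $\zeta$ be the identity. Put

$$
(Fx)_k=-\frac1k\sin\frac{\pi x_k}{2},\qquad (Rx)_k=x_k+k\,x_k^{2k+1},\qquad\epsilon_n=\frac1{n(n+1)} .
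$$

Take $F_n=F$, $f_n=f=0$, $\kappa=0$ and $\alpha_n=\beta_n=\epsilon_n^2$.

We have $\|Fx\|\le2$, so the lower bound on $F$ required in [5, Theorem 3.1] holds in the form $\langle Fx,x\rangle\ge-2\|x\|$. By dominated convergence, $x_n\rightharpoonup x$ implies $Fx_n\to Fx$. Thus $F$ is continuous and pseudo-monotone.

On any ball of radius $1/4$, all coordinates outside a fixed finite set satisfy $|x_k|\le1/2$. Since $k(2k+1)4^{-k}$ is bounded, $R$ maps $\ell^2$ into itself and is locally Lipschitz. It is strongly monotone with $m=1$.

Now $Fe_n+\epsilon_nRe_n=0$, so $y_n=e_n$ is a bounded sequence of solutions of (2). However, $\|Ry_n\|=n+1$. $\square$

**Example 3.2.** *The conclusion of Theorem 3.1 can fail for an incomplete normed space $X$, even if $(y_n)$ converges in norm.* Let $X$ be the space of finitely supported sequences with the $\ell^2$ norm, and let $\zeta$ be its inclusion into $Y=\ell^2$. Put

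$$
(Rx)_k=k^4x_k,\qquad F_n=F=0,\qquad f_n=f=e_1,\qquad\kappa=0,\qquad\epsilon_n=1/n .
$$

For $n\ge2$, let $w_n=e_1+e_n/n$, and let $\Omega_n$ and $\Omega$ be the segments $[0,w_n]$ and $[0,e_1]$. Then (A1)–(A4) hold with any positive null sequences $\alpha_n,\beta_n$.

Since $\langle Rw_n,w_n\rangle=1+n^2$, the point $y_n=\frac{n}{1+n^2}w_n$ satisfies $\langle\epsilon_nRy_n-e_1,w_n\rangle=0$. It therefore solves (2). But $y_n\to0$, and $y=0$ violates (3) at $z=e_1$. $\square$

## 4. CONCLUDING REMARKS

Several hypotheses of [5, Theorem 3.2] were not used in Theorem 3.1:

- the demicontinuity of $F$ and the coercivity-type lower bound imposed on it;
- the hemicontinuity and strong monotonicity of $R$;
- the boundedness of $\kappa$;
- the conditions on $\alpha_n/\epsilon_n$ and $\beta_n/\epsilon_n$.

Reflexivity serves only to produce a cluster point. The identification of the cluster points is valid in every real Banach space $X$, and it uses the completeness of $X$ only through Lemma 2.1. Example 3.2 shows that this step cannot be replaced by estimates valid in all normed spaces. For the analogous role of barreledness in the local boundedness theorem, see Voisei [15].

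## REFERENCES

1. M. Bianchi, G. Kassay and R. Pini: *Regularization of Brézis pseudomonotone variational inequalities*, Set-Valued Var. Anal., Vol. 29, pp. 175–190 (2021).
2. J. Borwein and S. Fitzpatrick: *Local boundedness of monotone operators under minimal hypotheses*, Bull. Austral. Math. Soc., Vol. 39, pp. 439–441 (1989).
3. H. Brézis: *Équations et inéquations non linéaires dans les espaces vectoriels en dualité*, Ann. Inst. Fourier, Vol. 18, pp. 115–175 (1968).
4. F. E. Browder and B. A. Ton: *Nonlinear functional equations in Banach spaces and elliptic super-regularization*, Math. Z., Vol. 105, pp. 177–195 (1968).
5. B. Djafari Rouhani and A. A. Khan: *On the embedding of variational inequalities*, Proc. Amer. Math. Soc., Vol. 131, pp. 3861–3871 (2003).
6. B. Djafari Rouhani, A. A. Khan and F. Raciti: *Penalization and regularization for multivalued pseudo-monotone variational inequalities with Mosco approximation on constraint sets*, J. Global Optim., Vol. 40, pp. 147–153 (2008).
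7. S. Fitzpatrick: *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ., Vol. 20, pp. 59–65 (1988).
8. A. A. Khan: *A regularization approach for variational inequalities*, Comput. Math. Appl., Vol. 42, pp. 65–74 (2001).
9. O. A. Liskovets: *Regularization of problems with discontinuous monotone, arbitrarily perturbed operators*, Soviet Math. Dokl., Vol. 28, pp. 324–327 (1983).
10. O. A. Liskovets: *Regularization of variational inequalities with pseudomonotone operators on approximately defined domains*, Differ. Equ., Vol. 25, pp. 1395–1401 (1989).
11. S. Migórski, J.-C. Yao and S. Zeng: *A class of elliptic quasi-variational-hemivariational inequalities with applications*, arXiv:2309.04609 (2023).
12. U. Mosco: *Convergence of convex sets and of solutions of variational inequalities*, Adv. Math., Vol. 3, pp. 510–585 (1969).
13. N. Ovcharova and J. Gwinner: *Semicoercive variational inequalities: from existence to numerical solution of nonmonotone contact problems*, arXiv:1511.03033 (2015).
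14. R. T. Rockafellar: *Local boundedness of nonlinear, monotone operators*, Michigan Math. J., Vol. 16, pp. 397–407 (1969).
15. M. D. Voisei: *The minimal context for local boundedness in topological vector spaces*, arXiv:1207.2997 (2012).
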